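# A Short Proof of Asymptotic Normality for Causal Effect Estimators in a Social Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Ogburn, Sofrygin, Díaz and van der Laan on asymptotic normality of the targeted estimator of a causal effect in a network of maximum degree $o(\sqrt n)$. One identity for an exponential moment handles the dependence. At real arguments it controls the error from estimating nuisance functions, and at imaginary arguments it gives the central limit theorem. The original proof uses two premises that are missing from the statement of the theorem. We make them explicit and show that the statement is false if either is omitted. When latent dependence is confined to the outcomes, we replace both by the requirement that the normalized variance converge.

## 1 Introduction

When subjects belong to one social network, their outcomes may be dependent because they influence one another or because they share unobserved traits. Van der Laan (2014) developed a targeted maximum likelihood estimator (TMLE) for such data with bounded degrees and independent errors. Ogburn, Sofrygin, Díaz and van der Laan (2024; hereafter OSDV) allowed growing degrees and latent dependence. Their Theorem 1 has since been used in other work (e.g. Balkus et al., 2025).

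The proof in OSDV treats the first order term with a Stein coupling and an imported Wasserstein bound. It continues with a fourth order variance calculation, a tie removal argument, and two lemmas that combine conditional limits. For the remainder it refers to combinatorial moment and Orlicz norm bounds in van der Laan (2014). Later analyses of network estimators also rest on general normal approximation results: Emmenegger et al. (2022) use Stein's method, and Li and Liu (2026) use the cumulant criterion of Janson (1988). Sharper results of this kind are now available (Janisch and Lehéricy, 2024; Janisch, 2026), but they do not address the estimation of nuisance functions.

We replace all of these steps with one lemma, proved in full by elementary calculus. Beyond basic probability, our proof of the main theorem cites only Dudley's entropy bound, which has nothing to do with networks.

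The devices in the lemma have a history. Deleting a neighborhood is due to Stein (1972), and the differential equation for the characteristic function to Tikhomirov (1980). Deleting a second neighborhood comes from Barbour et al. (1989), and Eichelsbacher and Rednoß (2021) combine these ideas. Chatterjee (2007) obtains concentration from Stein-type differential inequalities. Cai et al. (2026, Lemma 3.1) use our identity at real arguments, with a similar split between small and large neighborhoods. Our exponential bound is an average-degree counterpart of the inequality of Janson (2004). Our contribution is to reduce the whole theorem to this one calculation.

The statement printed in OSDV needs a correction, because under its hypotheses the estimator can be inconsistent (Section 4.2). We therefore prove it with the two premises of its original proof stated as hypotheses. The growth condition, the range of rates and the regularity conditions are unchanged.

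## 2 Background and setting

### 2.1 Networks and dependency neighborhoods

Let $\mathbf A$ be the symmetric adjacency matrix of a fixed network on $n$ nodes, with $A_{ii}=1$, and let $K=K_{max,n}=\max_i\sum_jA_{ij}$. Let $D_i$ be the set of nodes within two ties of $i$, including $i$, and put $d_i=|D_i|\le K^2$.

We call a family $(U_1,\dots,U_n)$ *local* if, for every set of nodes $I$, the collection $(U_i:i\in I)$ is independent of $(U_j:j\notin\bigcup_{i\in I}D_i)$. This is the usual dependency graph condition. OSDV write their independence assumptions for pairs of nodes but apply them to sets, and we read them in the latter sense.

### 2.2 Structural equation model and estimand

Covariates, exposures and outcomes are generated by
$$
C_i=f_C(\varepsilon_{C_i}),\qquad X_i=f_X(W_i,\varepsilon_{X_i}),\qquad Y_i=f_Y(V_i,W_i,\varepsilon_{Y_i}),
$$
where $W_i$ is a summary of $(C_j:A_{ij}=1)$, possibly including the degree of $i$, and $V_i$ is a summary of $(X_j:A_{ij}=1)$. The three error vectors are mutually independent. Each is local and has identically distributed entries. These are assumptions (A1)–(A3) and (A6) of OSDV. As there, the variables are discrete and the outcome is bounded, say $Y_i\in[0,1]$.

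Put $Z_i=(V_i,W_i)$. The model implies that $E[Y_i\mid\mathbf X,\mathbf C]=m_0(Z_i)$ for a single function $m_0$.

An intervention, whether static, dynamic or stochastic, specifies the law given $\mathbf C$ of a counterfactual summary $V_i^*$. Put $Z_i^*=(V_i^*,W_i)$ and
$$
\bar h(z)=\frac1n\sum_iP(Z_i=z),\qquad \bar h^*(z)=\frac1n\sum_iP(Z_i^*=z).
$$
The positivity assumption, (A7) in OSDV, allows us to write $\bar h^*=H_0\bar h$. The estimand is $\psi_n=\sum_zm_0(z)\bar h^*(z)$. The assumptions of this section are in force throughout.

## 3 Methods

### 3.1 Estimation

For a pair of functions $\eta=(m,H)$, define
$$
\phi_i(\eta)=E[m(Z_i^*)\mid\mathbf C]+H(Z_i)\{Y_i-m(Z_i)\},\qquad
S(\eta)=\sum_i\{\phi_i(\eta)-E\phi_i(\eta)\}.
$$
Expectations are always computed at fixed $\eta$, before an estimate is substituted.

Let $\eta_0=(m_0,H_0)$ and $\hat\eta=(\hat m,\hat H)$, where $\hat H$ is the estimated density ratio and $\hat m$ is the outcome regression after the TMLE update. The TMLE averages the first term of $\phi_i(\hat\eta)$, and the update solves the score equation $\sum_i\hat H(Z_i)\{Y_i-\hat m(Z_i)\}=0$. Hence
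$$
\hat\psi_n=\frac1n\sum_i\phi_i(\hat\eta).\tag{1}
$$
This is the only property of the algorithm that we use, so the estimating equation estimator is covered too.

### 3.2 Asymptotic normality

Following OSDV, split $\phi_i-E\phi_i$ into three random functions of $\eta$:
$$
U_i^Y=\phi_i-E[\phi_i\mid\mathbf X,\mathbf C],\qquad
U_i^X=E[\phi_i\mid\mathbf X,\mathbf C]-E[\phi_i\mid\mathbf C],\qquad
U_i^C=E[\phi_i\mid\mathbf C]-E\phi_i.
$$
Here $\eta$ ranges over $\eta_0$ and the class $\mathcal F$ of possible values of $\hat\eta$. Since $U_i^Y=H(Z_i)\{Y_i-m_0(Z_i)\}$, the family $(U_i^Y)$ is local conditionally on $(\mathbf X,\mathbf C)$. Write $S^Y=\sum_iU_i^Y(\eta_0)$ and $S^C=\sum_iU_i^C(\eta_0)$.

As in OSDV, $\sqrt{C_n}$ denotes the rate of convergence. Put $s_n=n/\sqrt{C_n}$. The two premises are as follows.

**(N) Neighborhoods.** The family $(U_i^C)$ is local, and $(U_i^X)$ is local conditionally on $\mathbf C$.

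**(V) Variance.** For some constant $\sigma^2\ge0$,
$$
\{\operatorname{Var}(S^Y\mid\mathbf X,\mathbf C)+\operatorname{Var}(S^C)\}/s_n^2\longrightarrow\sigma^2\quad\text{in probability}.
$$

OSDV assert (N) for the first order terms just before their Lemma 1. We state it over $\mathcal F$ because we also treat the remainder, which they refer to earlier work. They use (V) in the proof of their Lemma 1, where the scaled variances are taken to stabilize. They use it again in their Lemma 3, where a conditional variance is replaced by its mean.

**Theorem 1.** *Suppose that $K^2/n\to0$. Let $C_n=n/K^2$, or more generally let $C_n$ be any sequence with $n/K^2\le C_n\le n$ for which*
$$
\sum_id_i=O(s_n^2),\qquad\sum_id_i^2=o(s_n^3).\tag{2}
$$
*Under (N), (V) and the regularity conditions in the Appendix,*
$$
\sqrt{C_n}\,(\hat\psi_n-\psi_n)\overset{d}{\longrightarrow}N(0,\sigma^2).
$$

The proof is in the Appendix. As in OSDV, the value $\sigma=0$ is not excluded.

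The choice $C_n=n/K^2$ satisfies (2) on every sequence of networks with $K^2/n\to0$. Indeed, then $s_n^2=nK^2\ge\sum_id_i$ and $\sum_id_i^2\le nK^4=s_n^3K/\sqrt n$.

For irregular networks OSDV work at the possibly faster rate $C_n=n^2/\sum_id_i$. At that rate (2) says exactly that $\sum_id_i^2/(\sum_id_i)^{3/2}\to0$. This ratio is the error bound in their Lemma 1, so Theorem 1 gives their rate whenever their bound tends to zero. Example 3 below shows that this proviso is needed.

## 4 Extensions

### 4.1 Doing without the two premises

In this subsection the law of $V_i^*$ given $\mathbf C$ depends only on $W_i$. This includes all static interventions, and all dynamic and stochastic interventions specified by kernels $h_i^*(v\mid w)$.

**Theorem 2.** *In Theorem 1, conditions (N) and (V) may be replaced by $\operatorname{Var}\{S(\eta_0)\}/s_n^2\to\sigma^2$ in either of the following cases.*

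*(a) The covariate and exposure errors are independent across nodes, and $C_n=n/K^2$.*

*(b) Condition (2) holds when $d_i$ counts the nodes within six ties of $i$.*

In both cases the normalized variance is automatically bounded, so the hypothesis only rules out oscillation. Case (a) retains the condition $K^2/n\to0$ for arbitrary summary functions. It covers direct transmission, with or without latent dependence among the outcomes. Case (b) allows latent dependence in all three variables.

### 4.2 Influence beyond friends of friends

Let the nodes be the points of $\{1,\dots,q\}^3$, tied when they differ in at most one coordinate. Then $n=q^3$ and $K=3q-2$, so $K^2/n\to0$ and $n/K^2\ge q/9$.

Call the nodes with third coordinate $c$ *layer $c$*. Any two nodes of a layer are within two ties. Errors that are shared within layers and independent between layers are therefore local.

Give every node of layer $c$ the covariate $\xi_c$, where the $\xi_c$ are independent fair bits. Let $W_i$ be the parity of $\sum_jA_{ij}C_j$. This sum includes $2q-1$ nodes from the layer of $i$ and one from each other layer. Thus every $W_i$ equals the same fair bit
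$$
W=\xi_1+\dots+\xi_q\pmod 2.
$$
Take $X_i=0$ both in the data and under the intervention, so that $H_0=1$. Start the TMLE at the true nuisance functions. By (1), $\hat\psi_n$ is the sample mean $\bar Y$. In each example below the regularity conditions hold, with a one-parameter class $\mathcal F$ and a second order term equal to zero.

**Example 1: (N) cannot be omitted.** Let $Y_i=1/2+\delta(2W_i-1)$. Then $\hat\eta=\eta_0$ and $\hat\psi_n-\psi_n=\pm\delta$ with equal probabilities. For $\delta=1/4$, every hypothesis printed in OSDV holds and the estimator is inconsistent. For $\delta=1/(4\sqrt q)$ and $C_n=n/K^2$, condition (V) holds as well, but the limit is uniform on $\{\pm1/12\}$.

**Example 2: (V) cannot be omitted.** In layer $c$ let $Y_i=1/2+W_i\zeta_c/4$, where the outcome errors $\zeta_c$ are independent fair signs. Then $m_0=1/2$ and $\hat m=\bar Y$. Take $\mathcal F$ to consist of the constant pairs $(a,1)$ with $a\in[0,1]$. We have $U_i^X=U_i^C=0$, so (N) holds. However,
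$$
\hat\psi_n-\psi_n=W\bar\zeta/4,\qquad \bar\zeta=q^{-1}\sum_c\zeta_c.
$$
This is zero with probability at least $1/2$, so any normal limit would be degenerate. But $\sqrt q\,\bar\zeta\to N(0,1)$ independently of $W$, so $\sqrt{C_n}\,W\bar\zeta$ does not tend to zero for any $C_n\ge q/9$. No rate in the stated range gives a normal limit.

**Example 3: the second part of (2) cannot be omitted.** Keep only the ties within layer 1, and let the covariates be constant. Let $Y_i=1/2+\varepsilon_{Y_i}/4$, with one fair sign shared by layer 1 and independent fair signs elsewhere. Then $K^2/n\to0$ and $\sum_id_i\sim q^4$. At $C_n=n^2/\sum_id_i$, both (N) and (V) hold. Yet the shared sign dominates, and the limit is uniform on $\{\pm1/4\}$. In particular, removing ties can destroy normality of the standardized sum, contrary to Lemma 2 of OSDV.

## 5 Conclusion

Two counts govern the analysis. The sum $\sum_id_i$ controls the cost of estimating the nuisance functions, and $\sum_id_i^2$ controls the normal approximation. Both arise from the same identity. Under the conditions of Theorem 2(a), a maximum degree of order $o(\sqrt n)$ suffices. With latent dependence in the covariates it may not, because summaries can carry a shared trait beyond friends of friends.

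# Appendix

## A Regularity conditions

Let $\|\eta\|=\max(\sup|m|,\sup|H|)$, and let $N(u)$ be the number of balls of radius $u$ needed to cover $\mathcal F$. We use the following conditions from the list in OSDV.

**Boundedness and entropy.** The estimate $\hat\eta$ lies in a fixed class $\mathcal F$. For some constant $B\ge1$, we have $\|\eta\|\le B$ on $\mathcal F\cup\{\eta_0\}$. The entropy integral of $\mathcal F$ is finite, or equivalently
$$
J(\delta)=\int_0^\delta\sqrt{\log\{1+N(u)\}}\,du\longrightarrow0\quad\text{as }\delta\to0.
$$

**Uniform consistency.** $\|\hat\eta-\eta_0\|\to0$ in probability.

**Second order term.** $R_n=-\sum_z(\hat H-H_0)(z)\,(\hat m-m_0)(z)\,\bar h(z)=o_P(C_n^{-1/2})$.

## B Overview of the proof of Theorem 1

For fixed $\eta=(m,H)$, the definitions give
$$
\frac1n\sum_iE\phi_i(\eta)-\psi_n
=\sum_z\{(m-m_0)\bar h^*+H(m_0-m)\bar h\}
=-\sum_z(H-H_0)(m-m_0)\bar h.
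$$
Together with (1), this yields the exact expansion
$$
\sqrt{C_n}(\hat\psi_n-\psi_n)=\frac{S(\eta_0)}{s_n}+\frac{S(\hat\eta)-S(\eta_0)}{s_n}+\sqrt{C_n}\,R_n.\tag{3}
$$
The last term is $o_P(1)$ by assumption. Part (a) of the lemma below shows that the middle term is $o_P(1)$, and part (b) shows that the first is asymptotically normal.

We use Dudley's bound in the following form (van der Vaart and Wellner, 1996, Corollary 2.2.8). Let $G$ be a process with continuous paths on a totally bounded metric space $(T,\rho)$ with covering numbers $N_T$. Suppose that $Ee^{\lambda(G_x-G_y)}\le e^{\lambda^2a^2\rho(x,y)^2}$ for all $x,y\in T$ and all real $\lambda$. Then, for a universal constant $c$,
$$
E\sup_{\rho(x,y)<\delta}|G_x-G_y|\le c\,a\int_0^\delta\sqrt{\log N_T(u)}\,du.
$$

## C Exponential moments of a local sum

**Lemma 1 (Concentration and normal approximation).** *Let $(U_i)$ be local, with $EU_i=0$ and $|U_i|\le1$. Put $S=\sum_iU_i$ and $v=\operatorname{Var}S$. For all real $t$,*
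$$
\text{(a)}\quad Ee^{tS}\le\exp\Big(t^2\sum_id_i\Big),\qquad\quad
\text{(b)}\quad\big|Ee^{\mathrm itS}-e^{-vt^2/2}\big|\le|t|^3\sum_id_i^2.
$$

*Proof.* Let $T_i=\sum_{j\in D_i}U_j$, so that $|T_i|\le d_i$. Since $U_i$ is centered and independent of $S-T_i$, for every complex $z$ we have
$$
E[U_ie^{zS}]=E[U_i(1-e^{-zT_i})e^{zS}].\tag{4}
$$

(a) By a change of sign we may assume $t\ge0$. Put $M(t)=Ee^{tS}$. Then
$$
E[U_ie^{tS}]\le2td_iM(t).
$$
If $td_i\le1$, this follows from (4) and the bound $|1-e^{-x}|\le2|x|$ for $|x|\le1$. If $td_i>1$, it follows from $U_i\le1$. Summing over $i$ gives $(\log M)'(t)\le2t\sum_id_i$, and integrating proves (a).

(b) Put $\varphi(t)=Ee^{\mathrm itS}$. From (4) and $|1-e^{-\mathrm ix}-\mathrm ix|\le x^2/2$,
$$
\Big|\varphi'(t)+t\sum_i\sum_{j\in D_i}E[U_iU_je^{\mathrm itS}]\Big|\le\frac{t^2}2\sum_id_i^2.
$$
Let $c_{ij}=EU_iU_j$ and $S_{ij}=\sum_{k\notin D_i\cup D_j}U_k$. The sum $S_{ij}$ is independent of $U_iU_j$, and $E|U_iU_j-c_{ij}|\le\operatorname{Var}(U_iU_j)^{1/2}\le1$. Hence
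$$
\big|E[U_iU_je^{\mathrm itS}]-c_{ij}\varphi(t)\big|
=\big|E[(U_iU_j-c_{ij})(e^{\mathrm itS}-e^{\mathrm itS_{ij}})]\big|\le|t|(d_i+d_j).
$$
Over the pairs with $j\in D_i$, the $c_{ij}$ sum to $v$. Since $j\in D_i$ exactly when $i\in D_j$, the $d_i+d_j$ sum to $2\sum_id_i^2$. Therefore $|\varphi'(t)+vt\varphi(t)|\le3t^2\sum_id_i^2$, and (b) follows from
$$
\varphi(t)-e^{-vt^2/2}=\int_0^te^{-v(t^2-u^2)/2}\{\varphi'(u)+vu\varphi(u)\}\,du.\qquad\square
$$

## D Proof of Theorem 1

**The nuisance term.** Let $L=4(B+1)$. The function $\phi_i$ is $L/2$-Lipschitz in $\eta$, so $U_i^Y$, $U_i^X$ and $U_i^C$ are $L$-Lipschitz. Apply Lemma 1(a) in turn to the increments of $(U_i^Y)$ given $(\mathbf X,\mathbf C)$, of $(U_i^X)$ given $\mathbf C$, and of $(U_i^C)$. Each bound is nonrandom, so iterated expectation gives
$$
Ee^{\lambda\{S(\eta)-S(\eta')\}}\le\exp\Big(3\lambda^2L^2\|\eta-\eta'\|^2\sum_id_i\Big).\tag{5}
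$$
Recall that $\sum_id_i=O(s_n^2)$. Dudley's bound on $\mathcal F\cup\{\eta_0\}$ and Markov's inequality give, for all $\epsilon,\delta>0$,
$$
P\{|S(\hat\eta)-S(\eta_0)|>\epsilon s_n\}\le P(\|\hat\eta-\eta_0\|\ge\delta)+c'J(\delta)/\epsilon,
$$
where $c'$ does not depend on $n$ or $\delta$. Let $n\to\infty$ and then $\delta\to0$. This shows that the middle term of (3) is $o_P(1)$.

**The first order term.** At $\eta_0$, the conditional mean $E[\phi_i\mid\mathbf X,\mathbf C]$ depends only on $\mathbf C$. Thus $U_i^X(\eta_0)=0$ and $S(\eta_0)=S^Y+S^C$, where all summands are bounded by $B$. Put
$$
a_n=\operatorname{Var}(S^Y\mid\mathbf X,\mathbf C)/s_n^2,\qquad b_n=\operatorname{Var}(S^C)/s_n^2.
$$
Both are at most $B^2\sum_id_i/s_n^2=O(1)$, and $b_n$ is nonrandom. For fixed $t$,
$$
\begin{aligned}
Ee^{\mathrm itS(\eta_0)/s_n}
&=E\big[e^{\mathrm itS^C/s_n}\,e^{-a_nt^2/2}\big]+o(1)\\
&=e^{-(\sigma^2-b_n)t^2/2}\,Ee^{\mathrm itS^C/s_n}+o(1)\\
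&=e^{-\sigma^2t^2/2}+o(1).
\end{aligned}
$$
The first line is Lemma 1(b) for $S^Y$ given $(\mathbf X,\mathbf C)$, with error at most $B^3|t|^3\sum_id_i^2/s_n^3=o(1)$. The second uses (V) and bounded convergence. The third is Lemma 1(b) for $S^C$.

By Lévy's continuity theorem, $S(\eta_0)/s_n$ converges in distribution to $N(0,\sigma^2)$. The theorem follows from (3). $\square$

## E Proof of Theorem 2

(a) We use the generalized Hölder inequality of Finner (1992). Suppose that $F_1,\dots,F_r\ge0$ are functions of independent variables, and that each variable enters at most $k$ of them. Then $E\prod_jF_j\le\prod_j(EF_j^k)^{1/k}$.

As in Gavinsky et al. (2015), apply this to exponentials. Let $g_1,\dots,g_r$ be such functions, centered and bounded by $b$. Since $Ee^{\lambda kg_j}\le\cosh(\lambda kb)\le e^{\lambda^2k^2b^2/2}$,
$$
Ee^{\lambda\sum_jg_j}\le e^{\lambda^2rkb^2/2},\qquad\text{and hence}\qquad\operatorname{Var}\Big(\sum_jg_j\Big)\le rkb^2.\tag{6}
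$$

The pairs $\omega_l=(\varepsilon_{C_l},\varepsilon_{X_l})$ are independent, and $Z_i$ is a function of $(\omega_l:l\in D_i)$. Each $\omega_l$ therefore enters at most $K^2$ of the $Z_i$. We check the three places where Section D used (N) or (V).

First, $U_i^X+U_i^C$ is a centered function of $Z_i$ and is $L$-Lipschitz in $\eta$. Apply (6) to its increments and treat $U_i^Y$ as before. This gives (5) with $nK^2=s_n^2$ in place of $\sum_id_i$, which suffices.

Second, $U_i^C(\eta_0)$ is a function of $W_i$, and hence of the independent errors $(\varepsilon_{C_l}:A_{il}=1)$. This family is therefore local.

Third, at $\eta_0$,
$$
\operatorname{Var}(S^Y\mid\mathbf X,\mathbf C)=\sum_i\sum_{j\in D_i}E[U_i^YU_j^Y\mid\mathbf X,\mathbf C].
$$
There are at most $nK^2$ terms, each a function of $(Z_i,Z_j)$ bounded by $B^2$. Each $\omega_l$ enters at most $2K^4$ of them. By (6), the sum has variance $O(nK^6)=o(s_n^4)$. Its mean is $\operatorname{Var}\{S(\eta_0)\}-\operatorname{Var}(S^C)$, so Chebyshev's inequality gives (V).

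(b) The random function $\phi_i$ depends only on errors at nodes within two ties of $i$. If two sets of nodes are more than six ties apart, the errors they involve are more than two ties apart and so are independent. Thus $(\phi_i)$ is local when $D_i$ is redefined as the set of nodes within six ties of $i$.

The proof of Lemma 1 holds verbatim for these neighborhoods. Part (a), applied to the increments of $\phi_i-E\phi_i$, gives (5). Part (b), applied to $\phi_i(\eta_0)-E\phi_i(\eta_0)$, gives the normal limit of $S(\eta_0)/s_n$. The result again follows from (3). $\square$
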